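# Sharp Limits on the Precision Gain from Stratification for Time-to-Event Outcomes in Randomized Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratification and covariate adjustment both improve precision in randomized trials. For a bounded, uncensored outcome, $K$ well-chosen strata come within $O(K^{-2})$ of the efficiency bound. We determine what happens when patients drop out. We study the risk difference after $T\ge2$ visits, under censoring completely at random with the same law in both arms. The design may use all baseline covariates, while the analysis receives $K$ strata or any other baseline summary of $\log_2K$ bits per patient. Suppose dropout is spread evenly over the visits and has total odds $\Omega$. Then the worst-case excess of the local minimax variance over the 1:1 efficiency bound has exact order
$$\frac{\Omega\,K^{-2/(T-1)}}{\min\{T-1,\ \log 2K\}^2}.$$
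If $K\to\infty$ and $T/\log K\to\infty$, the excess is asymptotic to $\kappa\Omega/\log^2K$, where $\sqrt\kappa$ is the $L_2$ metric entropy constant of the monotone functions. The lower bounds cover every baseline design and every estimator, even those tuned to the true distribution. A weighted Kaplan–Meier estimator with optimally chosen strata attains them. Under proportional hazards, the excess is again $O(K^{-2})$.

*Keywords:* Covariate Adjustment, Time-to-event, Stratified Randomization, Minimax Lower Bounds, Metric Entropy

## 1 Introduction

Randomized trials with time-to-event endpoints can use baseline covariates in two ways. They can sort patients into strata for randomization and analysis, or they can adjust for the covariates through a regression model. Strata are easier to prespecify and to explain, so it matters how much precision they give up.

Kim et al. (2026) study both sources of precision in a discrete-time model with censoring completely at random. Building on Bugni et al. (2018), Wang et al. (2023) and Williams et al. (2022), they combine targeted minimum loss-based estimation (TMLE) with a variance correction for stratified randomization. With a consistent hazard estimate, TMLE reaches the semiparametric efficiency bound. With a poor hazard model, stratification recovers part of the loss. Their strata are fixed, which leaves open how much better strata, designs or estimators could recover.

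Without censoring, they can recover all of it. Grouping one prognostic score into $K$ classes loses $O(K^{-2})$, a fact rooted in the work of Cox (1957) and Cochran (1968). Finely stratified designs make even the unadjusted estimator efficient (Bai, 2022; Bai et al., 2026), and no design improves on the efficiency bound at the optimal allocation (Armstrong, 2022).

With censoring, covariates also predict the outcomes of patients who drop out (Robins and Rotnitzky, 1992). The weighted Kaplan–Meier estimators of Malani (1995) and Murray and Tsiatis (1996) use strata for this purpose. Chen and Li (2026) give limit theory for Kaplan–Meier estimators under rerandomization. To our knowledge, the number of strata needed to approach the efficiency bound has not been determined.

The closest lower bounds concern uncensored outcomes. Cytrynbaum (2026) bounds the excess variance of the unadjusted estimator over designs when the outcome model is unknown. That excess vanishes as the sample grows in fixed dimension. Shahnazari (2026) studies finite labels assigned before a binary outcome, and finds that order $\varepsilon^{-1/2}$ labels, up to logarithmic factors in other parameters, give relative excess $\varepsilon$. Our proof follows the approach of bounding the Fisher information in compressed data (Ahlswede and Burnashev, 1990; Barnes et al., 2020). The additional step is to use the randomness of the dropout times to split the lost information into one term per patient.

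**Contributions and Organization:** We find the worst-case cost of replacing the covariates by $K$ strata under censoring completely at random. With frequent visits and evenly spread dropout, an excess variance of $\varepsilon$ requires $\log K\sim\sqrt{\kappa\Omega/\varepsilon}$. Without dropout, $K=O(\varepsilon^{-1/2})$ suffices. The lower bound allows any baseline design, and it allows the covariates of all patients to be summarized jointly.

Section 2 states the results, with extensions to other functionals of the survival curve. Section 3 describes the example behind the lower bound, and Section 4 discusses limitations. Appendix A contains the proofs.

## 2 Methods

**Setup:** There are visits $t=1,\dots,T$, and we write $J=T-1$. Each patient has covariates $X$ in a Polish space and potential event times $Y(0),Y(1)\in\{1,\dots,T+1\}$, where $T+1$ means no event during the trial. The censoring time is $C\in\{1,\dots,T\}$, with $G_t=\mathbb P(C\ge t)$. Follow-up reveals $U=\min(Y,C)$ and $\delta=\mathbb I[Y\le C]$. A superscript $(n)$ collects a variable over all patients, and logarithms are natural. We make the following **Identification Assumptions.**

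- **(Id1) Sampling.** The vectors $(X_i,Y_i(0),Y_i(1))$ are i.i.d. with law $P$, and $Y_i=Y_i(A_i)$.
- **(Id2) Positivity.** $G_T>0$, and $\mathbb P(Y(a)>T\mid X)>0$ almost surely for both arms.
- **(Id3) Baseline design.** The assignments $A^{(n)}\in\{0,1\}^n$ are a function of $X^{(n)}$ and an independent random seed $\xi$.
- **(Id4) Censoring completely at random.** The $C_i$ are i.i.d. and independent of all the variables above.

Assumption (Id3) includes stratified blocks, minimization, matching and rerandomization. It places no restriction on the allocation ratio.

The estimand is $\theta=\mathbb E\chi(Y(1))-\mathbb E\chi(Y(0))$, for a nondecreasing $\chi$ with values in $[0,1]$. The risk difference at time $T$ has $\chi(y)=\mathbb I[y>T]$. We use four further quantities.

1. *Conditional survival.* $S_t(a,X)=\mathbb P(Y(a)>t\mid X)$.
2. *Residual prognosis.* $q_t(a,X)=\mathbb E[\chi(Y(a))\mid X,\,Y(a)>t]$ for $0\le t\le T$. It is nondecreasing in $t$, and equals $S_T/S_t$ for the risk difference.
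3. *Dropout weights.* $\omega_t=1/G_{t+1}-1/G_t$ for $1\le t\le J$. Their sum $\Omega=(1-G_T)/G_T$ is the odds of censoring before the last visit. We write $b=1+\Omega$.
4. *Efficiency bound.* In arm $a$, let $\mu_t=\chi(Y(a))\mathbb I[Y(a)\le t]+q_t(a,X)\mathbb I[Y(a)>t]$. The usual bound under 1:1 allocation, with all covariates available, is
$$V^*(P)=\mathbb V[q_0(1,X)-q_0(0,X)]+2\mathbb ED_0^2+2\mathbb ED_1^2,\qquad D_a=\sum_{t=1}^{C}\frac{\mu_t-\mu_{t-1}}{G_t}.\tag{1}$$

A **procedure with budget $K$** specifies, for each $n$, a design, a record $M\in\{1,\dots,K^n\}$ computed from $(\xi,X^{(n)})$, and an estimator $\hat\theta$ computed from
$$\mathcal D=(\xi,A^{(n)},M,U^{(n)},\delta^{(n)}).$$
A list of labels from $K$ strata is one possible record.

Let $d(P',P)$ be the larger of the two total variation distances between the laws of $(X,Y(a))$. For a fixed censoring law, define
$$V_K(P)=\inf\ \lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{d(P',P)\le\eta}n\,\mathbb E_{P'}\{\hat\theta-\theta(P')\}^2,\qquad \Delta_K=\sup_P\{V_K(P)-V^*(P)\}.\tag{2}$$
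The infimum runs over procedures with budget $K$, which may depend on $P$ and on the censoring law. The supremum defining $\Delta_K$ runs over all covariate spaces and laws. Thus $\Delta_K$ is the loss that remains even when the best strata are known.

### 2.1 Survival Function

In this subsection $\theta$ is the risk difference, $T\ge2$ and $\Omega>0$. All upper bounds come from the following weighted Kaplan–Meier procedure.

> **Stratified procedure with budget $K$**
>
> 1. For each arm $a$, choose a map $w_a$ with at most $K$ values to make the following loss small:
> $$\mathcal E_a=\min_{g}\ \mathbb E\sum_{t=1}^J\omega_tS_t(a,X)\{q_t(a,X)-g_t(w_a(X))\}^2.\tag{3}$$
> 2. Group $q_0(0,X)+q_0(1,X)$ into $k$ equal subintervals of $[0,2]$, with $k$ large. Cross this grouping with $w_0(X)$ and $w_1(X)$ to form randomization strata $W$.
> 3. Randomize in permuted blocks of two within $W$. Record only $w_{A_i}(X_i)$ for patient $i$.
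> 4. In each arm, compute a Kaplan–Meier curve for each recorded value, using hazard zero for empty risk sets.
> 5. Average these curves by their shares of that arm, and plug the two averages into $\theta$.

Each lower bound needs a condition that spreads dropout over time.

- **(A1) Even dropout.** $\omega_t=\Omega/J$ for all $t$.
- **(A2) Frequent visits.** As $K\to\infty$, the number of visits and the censoring law vary so that $\max_t\omega_t/\Omega=o(1/\log K)$.

Under (A1), condition (A2) says that $T/\log K\to\infty$. Define
$$\rho(K,J)=\frac{K^{-2/J}}{\min\{J,\lceil\log 2K\rceil\}^2}.$$

**Theorem 1 (Sharp Rate).** *Assume (Id1)–(Id4). There are universal constants $c_1,c_2>0$ such that the following hold for every integer $K\ge1$.*

*(a) For every censoring law, $\Delta_K\le c_2\,\Omega\,\rho(K,J)$.*

*(b) Under (A1), $\Delta_K\ge c_1\,\Omega\,\rho(K,J)$.*

*(c) Under (A1), there is a law $P$ such that, for all $n\ge8b^3$, every procedure with budget $K$ satisfies*
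$$\sup_{d(P',P)\le bn^{-1/3}}n\,\mathbb E_{P'}\{\hat\theta-\theta(P')\}^2\ \ge\ V^*(P)+c_1\Omega\,\rho(K,J)-68b^3n^{-1/3}.$$

Let $\mathcal F$ be the set of nondecreasing functions from $[0,1]$ to $[0,1]$. Let $N(\varepsilon)$ be the smallest number of balls of radius $\varepsilon$ in $L_2[0,1]$ that cover it.

**Theorem 2 (Exact Constant).** *The limit $\kappa=\lim_{\varepsilon\downarrow0}\{\varepsilon\log N(\varepsilon)\}^2$ exists, and $1/(2\pi e)\le\kappa<\infty$. Under (Id1)–(Id4) and (A2), as $K\to\infty$,*
$$\Delta_K=\{\kappa+o(1)\}\,\frac{\Omega}{\log^2K}.$$
*The upper bound holds without (A2), uniformly in $T$ and the censoring law.*

**Theorem 3 (Proportional Hazards).** *Assume (Id1)–(Id4). Suppose that $S_t(a,X)=S_T(a,X)^{1-\lambda_{t,a}}$ for constants $\lambda_{t,a}\in[0,1]$, as under proportional hazards within each arm. Then $V_K(P)-V^*(P)\le16\,\Omega/K^2$.*

The proofs are in Appendices A.2–A.4. Theorem 3 shows that the slow rate requires non-proportional hazards, one of the settings that motivates flexible adjustment. We add three comments.

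First, (A1) can be relaxed. If $\omega_t\ge\alpha\Omega/J$ for all $t$, the same proof gives Theorem 1(b) with $\alpha c_1$ in place of $c_1$. A constant dropout hazard has $\alpha=\log(1+\Omega)/\Omega$.

Second, the logarithmic rate is attainable when the same $K$ strata must serve both design and analysis. Give each of the three components of $W$ at most $\lfloor K^{1/3}\rfloor$ values. Lemma 1 and the entropy bound (R1) below give excess $O(\Omega/\log^2(2K)+K^{-2/3})$.

Third, Theorem 1(c) allows $K$ to grow with $n$. The ranks of all patients on $r$ prognostic scores form a record with $K=n^r$. For fixed $r$ and $\Omega$, and $J\ge\lceil\log 2K\rceil$, even this record leaves an excess of order at least $1/\log^2n$. With the full covariates, the excess over the same neighborhood is $O(n^{-1/3})$, as shown in Appendix A.2.

### 2.2 Functionals of the Survival Curve

The same obstruction affects the other estimands considered by Kim et al. (2026). We scale the restricted mean survival time (RMST) as $T^{-1}\sum_{t=1}^T\mathbb P(Y(a)>t)$.

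**Corollary 4.** *Assume (Id1)–(Id4), $T\ge2$ and $\Omega>0$.*

*(a) Theorem 1(a) holds for every nondecreasing $\chi$ with values in $[0,1]$.*

*(b) Under (A1) and $J\ge2\lceil\log2K\rceil$, the scaled RMST difference has $\Delta_K\asymp\Omega/\log^2(2K)$, with universal constants.*

*(c) Under (A1), consider the risk ratio, odds ratio or win ratio at horizon $T$. There is a law at which the local minimax variance with budget $K$ exceeds the 1:1 efficiency bound by at least $c_1\Omega\rho(K,J)/4$.*

The proof is in Appendix A.5.

## 3 A Least Favorable Trial

Choose visits $1=\tau_1<\dots<\tau_{B+1}\le T$, and call $\{\tau_j,\dots,\tau_{j+1}-1\}$ period $j$. Let $X=(X_{[1]},\dots,X_{[B]})$ be uniform on $[0,1]^B$. In both arms, set
$$S_t(X)=(1+f_t)^{-2},\qquad f_t=\begin{cases}(j-1+X_{[j]})/B,&t\text{ in period }j,\\ 1,&t\ge\tau_{B+1}.\end{cases}\tag{4}$$

Every patient survives the trial with probability $1/4$. The covariates therefore say nothing about survival past $T$, and a prognostic score for that endpoint is constant.

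They become informative once a patient drops out. A patient last seen event-free in period $j$ survives with probability $(1+f_t)^2/4$, which depends on $X_{[j]}$. At baseline nobody knows which period will matter, so the record must describe all $B$ covariates. When $B\approx\log K$, it has a bounded number of bits for each, and leaves a prediction error of order $1/B$. Lemma 2 shows that no design or estimator avoids the resulting variance.

## 4 Discussion

Stratification can substitute for covariate adjustment with complete follow-up or proportional hazards. In the general model of Kim et al. (2026), with frequent visits and dropout spread among them, the worst-case cost of that substitution falls only as $1/\log^2K$. The cause is that each patient's prognosis is a whole monotone curve, and any point of that curve may be needed.

The results have limitations. They are worst-case statements, the hard law depends on $K$, and our explicit lower constants are small. They describe how the loss scales and do not show that it is large in a typical trial. We identify $\kappa$ but do not evaluate it. The upper bounds use strata tuned to $P$, although the estimator remains consistent with any fixed strata.

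The lower bounds also require the design and record to be fixed before follow-up. They do not cover response-adaptive designs, strata learned from the trial's own outcomes, or censoring times known at enrollment.

---

# Supplementary Materials

## A Proofs

### A.1 Helper Quantities and Lemmas

We write $H$ for entropy, $\mathsf h$ for differential entropy and $I$ for mutual information. We use four published results.

**(R1) Entropy of monotone functions** (van der Vaart and Wellner, 1996, Theorem 2.7.5). For each $p\ge1$ there is a constant $k_p$ with the following property. For every probability measure $\nu$ on $\mathbb R$ and every $\varepsilon>0$, the monotone functions with values in $[0,1]$ are covered by at most $e^{k_p/\varepsilon}$ brackets of $L_p(\nu)$ width $\varepsilon$.

**(R2) Van Trees inequality** (Gill and Levit, 1995, with the squared-cosine prior). Consider a regular model indexed by $[-\eta,\eta]$ whose Fisher information is at most $\mathcal I$. If a continuously differentiable target has derivative at least $s\ge0$, every estimator has maximal mean squared error at least $s^2/(\mathcal I+\pi^2/\eta^2)$.

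**(R3) Shannon lower bound** (Cover and Thomas, 2006, Chapters 8 and 10). If $Q\in\mathbb R^B$ has finite differential entropy and $I(Q;Z)\le R$, then
$$\frac1B\sum_j\mathbb E\,\mathbb V[Q_j\mid Z]\ge\frac1{2\pi e}\,e^{2\{\mathsf h(Q)-R\}/B}.$$

**(R4) One-shot coding** (Li and El Gamal, 2018, Theorem 2, converted to nats). Suppose a source has a reproduction with mutual information at most $r$. Then it has a discrete, possibly randomized reproduction with no larger mean distortion and entropy at most $r+\log(r+1)+5$.

**Censoring Decomposition.** Fix an arm and suppress it in the notation. The sequence $\mu_t$ is the Doob martingale of $\chi(Y)$ given $X$ and the event history, with $\mu_0=q_0(X)$ and $\mu_T=\chi(Y)$. Summation by parts gives
$$D=\mu_C/G_C-\Big(\mu_0+\sum_{t<C}\omega_t\mu_t\Big).$$
Both terms lie in $[0,b]$, so $|D|\le b$.

The sequence $\mathbb I[C\ge t]/G_t$ is a martingale that starts at one. Its increments
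$$\zeta_t=\frac{\mathbb I[C\ge t+1]}{G_{t+1}}-\frac{\mathbb I[C\ge t]}{G_t}$$
are uncorrelated, with mean zero and variance $\omega_t$. Substituting $\mathbb I[C\ge t]/G_t=1+\sum_{u<t}\zeta_u$ in (1) gives
$$D=\chi(Y)-q_0(X)+\sum_{t=1}^J\zeta_t\,\mathbb I[Y>t]\{\chi(Y)-q_t(X)\}.\tag{5}$$

**Lemma 1 (Variance of the Stratified Procedure).** *For the procedure of Section 2.1, the local risk minimized in (2) equals*
$$V^*(P)+2\mathcal E_0+2\mathcal E_1+\mathbb E\,\mathbb V[q_0(0,X)+q_0(1,X)\mid W].$$
*The last term is at most $k^{-2}$. Hence $V_K(P)-V^*(P)\le2\mathcal E_0+2\mathcal E_1$.*

*Proof.* After reassigning null sets, every value of $w_a$ has positive probability. A bar will mean that $X$ has been replaced by $w_a(X)$.

**Influence function.** Within a value of $w_a$, the hazards satisfy $\bar q_{t-1}=\bar h_t\chi(t)+(1-\bar h_t)\bar q_t$. The Kaplan–Meier estimates satisfy the same recursion. Subtracting the two gives
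$$\hat q_0-\bar q_0=\sum_t\hat S_{t-1}(\hat h_t-\bar h_t)\{\chi(t)-\bar q_t\}.$$
The risk set at time $t$ has probability $\bar S_{t-1}G_t$, and
$$\bar\mu_t-\bar\mu_{t-1}=\mathbb I[Y\ge t](\mathbb I[Y=t]-\bar h_t)\{\chi(t)-\bar q_t\}.$$
Including the estimated shares, the influence function in arm $a$ is therefore $\phi_a=\bar q_0-\mathbb E\chi(Y(a))+\bar D_a$. By (5),
$$\mathbb E[\phi_a\mid X]=q_0(a,X)-\mathbb E\chi(Y(a)),$$
$$\mathbb V[\phi_a\mid X]=\mathbb E[D_a^2\mid X]+\sum_t\omega_tS_t(a,X)\{q_t(a,X)-\bar q_t\}^2.$$
The last sum has mean $\mathcal E_a$, because $\bar q_t=\mathbb E[S_tq_t\mid w_a]/\mathbb E[S_t\mid w_a]$ is the minimizer in (3).

**Remainder term.** Within each stratum $W$, the arm sizes differ by at most one. Given $(W^{(n)},A^{(n)})$, patients are independent. Up to $O(1/n)$, the error in each arm's empirical law of $(w_a,U,\delta)$ is thus a sum of two averages. One has conditionally independent centered terms, and the other has i.i.d. centered functions of $W_i$. All terms are bounded, so the error has fourth moment $O(n^{-2})$, uniformly in $P'$.

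The estimator is a bounded function of these empirical laws. By (Id2), it is smooth near their values under $P$. Its Taylor remainder therefore has second moment $O(n^{-2})$, uniformly for $P'$ near $P$.

**Leading term.** The same decomposition shows that $n$ times the mean squared error converges, uniformly near $P$, to
$$2\sum_a\mathbb E\,\mathbb V[\phi_a\mid W]+\mathbb V\big[\mathbb E[\phi_1-\phi_0\mid W]\big].$$
This expression is continuous at $P$. Substitute the conditional moments above, and apply $2\mathbb V[x]+2\mathbb V[y]-\mathbb V[x-y]=\mathbb V[x+y]$ conditionally on $W$. ∎

Now suppose both arms have the same conditional law $P(y\mid X)$. Define
$$\Lambda(R)=\inf\ \mathbb E\sum_{t=1}^J\omega_t\sum_{y>t}P(y\mid X)\{q_t(X)-g_t(Z,y)\}^2.\tag{6}$$
The infimum runs over all functions $g_t$ and all random variables $Z$ with $I(X;Z)\le R$.

**Lemma 2 (Information Lost by a Baseline Record).** *Suppose the arms have the same conditional law, and $Y$ takes at most $L$ values. Put $\Lambda=\Lambda(\log(2KL))$. For every $n$, every $0<\eta\le1/(2b)$ and every procedure with budget $K$,*
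$$\sup_{d(P',P)\le b\eta}n\,\mathbb E_{P'}\{\hat\theta-\theta(P')\}^2\ge V^*(P)+4\Lambda-28b^3\eta-\frac{4\pi^2}{n\eta^2}.$$
*In particular, $V_K(P)-V^*(P)\ge4\Lambda$.*

*Proof.* Let $v=\mathbb ED^2\le b^2$, so that $V^*(P)=4v$. Taking $g_t(z,y)=\chi(y)$ in (6) and using (5) gives $\Lambda\le v$.

**Submodel.** Let $\psi(X,Y)=\sum_{t=1}^T(\mu_t-\mu_{t-1})/G_t$. Then $|\psi|\le b$ and $\mathbb E[\psi\mid X]=0$. For $|\varepsilon|\le\eta$, keep the law of $X$ fixed and set
$$P_\varepsilon(Y(a)=y\mid X)=P(y\mid X)\{1+\varepsilon(2a-1)\psi(X,y)\}.$$
We have $d(P_\varepsilon,P)\le b\eta$. Orthogonality of martingale increments gives
$$\theta(P_\varepsilon)=2\varepsilon\sum_t\mathbb E(\mu_t-\mu_{t-1})^2/G_t=2\varepsilon v.$$

Write $\sigma_i=2A_i-1$. Since $\mathbb E[\psi\mid X,C,U,\delta]=D$ is a function of $(X,U,\delta)$, the likelihood ratio of $(\xi,X^{(n)},U^{(n)},\delta^{(n)})$ is $\prod_i(1+\varepsilon\sigma_iD_i)$. Its score is $s=\sum_is_i$, where
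$$s_i=\frac{\sigma_iD_i}{1+\varepsilon\sigma_iD_i}=\sigma_iD_i+r_i,\qquad|r_i|\le2b^2\eta.$$
Given $(\xi,X^{(n)})$, the $s_i$ are independent and centered under $P_\varepsilon$. Hence $\mathbb E_\varepsilon s^2\le nv/(1-b\eta)\le n(v+2b^3\eta)$.

The likelihood ratio of $\mathcal D$ is a positive polynomial in $\varepsilon$ with bounded coefficients, so its model is regular. Its Fisher information is
$$\mathcal I(\varepsilon)=\mathbb E_\varepsilon s^2-\mathbb E_\varepsilon\tilde s^2,\qquad\tilde s=s-\mathbb E_\varepsilon[s\mid\mathcal D].\tag{7}$$

**Projection on the dropout times.** Let $\mathcal G$ be generated by $(\xi,X^{(n)},Y^{(n)})$. It is independent of $C^{(n)}$. Discard the visits with $\omega_t=0$. Given $\mathcal G$, the variables $\zeta_{it}/\sqrt{\omega_t}$ are orthonormal, so Bessel's inequality gives
$$\mathbb E_\varepsilon[\tilde s^2\mid\mathcal G]\ge\sum_{i,t}\frac{\mathbb E_\varepsilon[\tilde s\zeta_{it}\mid\mathcal G]^2}{\omega_t}.$$

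Let $Z_i=(\xi,A^{(n)},M,(Y_j)_{j\ne i})$. The data $\mathcal D$ are a function of $(Z_i,Y_i,C^{(n)})$. Integrating out $C^{(n)}$ shows that $\mathbb E_\varepsilon[\zeta_{it}\mathbb E_\varepsilon[s\mid\mathcal D]\mid\mathcal G]$ is a function of $(Z_i,Y_i)$ alone. Also $\mathbb E_\varepsilon[\zeta_{it}s_j\mid\mathcal G]=0$ for $j\ne i$. By (5), there are therefore functions $g_{it}$ such that, on $\{Y_i>t\}$,
$$\mathbb E_\varepsilon[\tilde s\zeta_{it}\mid\mathcal G]=\sigma_i\omega_t\{g_{it}(Z_i,Y_i)-q_t(X_i)\}+\mathbb E_\varepsilon[r_i\zeta_{it}\mid\mathcal G].$$
A second use of Bessel's inequality gives $\sum_t\mathbb E_\varepsilon[r_i\zeta_{it}\mid\mathcal G]^2/\omega_t\le(2b^2\eta)^2$. Minkowski's inequality now yields
$$\Big(\frac1n\mathbb E_\varepsilon\tilde s^2\Big)^{1/2}\ge\Big(\frac1n\sum_{i,t}\omega_t\,\mathbb E_\varepsilon\,\mathbb I[Y_i>t]\{q_t(X_i)-g_{it}(Z_i,Y_i)\}^2\Big)^{1/2}-2b^2\eta.\tag{8}$$

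**Counting information.** The $X_i$ are independent of each other and of $\xi$. The triple $(A^{(n)},M,Y^{(n)})$ takes at most $(2KL)^n$ values. Thus, under $P_\varepsilon$,
$$\sum_iI(X_i;Z_i)\le I(X^{(n)};\xi,A^{(n)},M,Y^{(n)})\le n\log(2KL).$$
For an independent uniform index $i^*$, the pair $X=X_{i^*}$, $Z=(i^*,Z_{i^*})$ is therefore admissible in (6). Given $(X_i,Z_i)$, the probability that $Y_i=y$ is at least $(1-b\eta)P(y\mid X_i)$. It follows that the average on the right of (8) is at least $(1-b\eta)\Lambda$.

**Conclusion.** Since $\Lambda\le b^2$, inequality (8) gives $\mathbb E_\varepsilon\tilde s^2/n\ge\Lambda-5b^3\eta$. By (7), $\mathcal I(\varepsilon)\le n(v-\Lambda+7b^3\eta)$. Put $x=\Lambda-7b^3\eta-\pi^2/(n\eta^2)$, which is less than $v$. By (R2), the maximal scaled risk is at least $4v^2/(v-x)\ge4(v+x)$. ∎

**Lemma 3 (The Least Favorable Trial).** *For the law (4), let $\gamma=\chi(T+1)-\chi(\tau_{B+1})>0$. Suppose every period has total dropout weight at least $\omega_*$. Then Lemma 2 applies with $L=B+2$, and*
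$$4\Lambda\ge\frac{\gamma^2\omega_*}{72\pi e\,B}\,(2K)^{-2/B}.$$

*Proof.* The event time lies in $\{\tau_1,\dots,\tau_{B+1},T+1\}$. Throughout period $j$, the value of $q_t(X)$ is
$$Q_j=\chi(\tau_{j+1})+a_j\Big(1+\frac{j-1+X_{[j]}}B\Big)^2,\qquad a_j=\sum_{y>\tau_{j+1}}P(y\mid X)\{\chi(y)-\chi(\tau_{j+1})\}.$$
The factor $a_j$ depends only on $X_{[j+1]},\dots,X_{[B]}$, and its term $y=T+1$ shows that $a_j\ge\gamma/4$. The map $X\mapsto Q$ is thus injective and triangular, with diagonal derivatives at least $\gamma/(2B)$. Hence $\mathsf h(Q)\ge B\log\{\gamma/(2B)\}$.

Keep only $y=T+1$ in (6), for which $P(y\mid X)=1/4$. Since $I(Q;Z)\le I(X;Z)$, result (R3) gives
$$4\Lambda\ge\omega_*\inf_Z\sum_j\mathbb E\,\mathbb V[Q_j\mid Z]\ge\frac{\gamma^2\omega_*}{8\pi e\,B}\{2K(B+2)\}^{-2/B}.$$
Finally, $(B+2)^{2/B}\le9$. ∎

For a random element $F$ of $\mathcal F$, define its distortion-rate function
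$$\Gamma_F(r)=\inf\{\mathbb E\|F-\mathbb E[F\mid Z]\|_2^2:\ I(F;Z)\le r\}.$$
It is nonincreasing, and it is convex by mixing choices of $Z$. The connection between covering numbers and worst-case source coding is classical (Posner and Rodemich, 1971). We prove the version we need.

**Lemma 4 (The Entropy Constant).** *Let $\kappa=\sup_{F,\,r>0}r^2\Gamma_F(r)$. Then $1/(2\pi e)\le\kappa<\infty$, and $\varepsilon\log N(\varepsilon)\to\sqrt\kappa$ as $\varepsilon\downarrow0$.*

*Proof.* Taking $Z$ to be the nearest center of a cover from (R1) gives $\Gamma_F(r)\le k_2^2/r^2$, so $\kappa<\infty$.

Next let $F$ have $m$ equal steps, whose values are the order statistics of $m$ independent uniform variables. These have differential entropy $-\log m!$. By (R3),
$$m^2\Gamma_F(m)\ge\frac{m^2}{2\pi e^3(m!)^{2/m}}\longrightarrow\frac1{2\pi e}.$$

**Lower limit.** Fix $F$ and $r$. Join $B$ independent copies of $F$, each scaled by $1/B$ in both directions, into a function $F^*\in\mathcal F$. For any $Z$, we have $\sum_jI(F_j;Z)\le I(F^*;Z)$. Convexity then gives $\Gamma_{F^*}(Br)\ge\Gamma_F(r)/B^2$.

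For small $\varepsilon$, take $B=\lceil\log N(\varepsilon)/r\rceil$. A minimal cover shows that $\Gamma_{F^*}(Br)\le\varepsilon^2$. Hence $\varepsilon\{\log N(\varepsilon)+r\}\ge r\sqrt{\Gamma_F(r)}$, and the lower limit is at least $\sqrt\kappa$.

**Coding one piece.** Fix a small $\eta>0$. The implied constants below are universal, and $r$ is large depending only on $\eta$. We claim that every random $F$ has a randomized description $(\hat F,d)$ that takes $e^{O(r/\eta)}$ values and satisfies
$$\|F-\hat F\|_2^2\le d\le\frac5{(\eta r)^2},\qquad\mathbb Ed\le\frac{\kappa+O(\eta)}{r^2},\qquad H(\hat F,d)\le\{1+O(\eta)\}r.\tag{9}$$

By the definition of $\kappa$ and (R4), there is a discrete $F'\in\mathcal F$ with $H(F')\le r+O(\log r)$ and $\mathbb E\|F-F'\|_2^2\le(\kappa+\eta)/r^2$. Fix a cover of radius $\eta/r$ with at most $e^{k_2r/\eta}$ centers. Let $\hat F$ be the center nearest to $F'$, unless $\|F-F'\|_2>1/(\eta r)$. In that case use the center nearest to $F$.

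The exceptional event has probability $O(\eta^2)$, so it adds at most $\log2+O(\eta r)$ to the entropy. In both cases,
$$\|F-\hat F\|_2\le\min\{\|F-F'\|_2,\ 1/(\eta r)\}+\eta/r.$$
Let $d$ be the squared error rounded up to a multiple of $\eta/r^2$. It takes $O(\eta^{-3})$ values, and (9) follows.

**Cutting into pieces.** Put $B=\lceil\eta^{-7}\rceil$ and $p=B\lceil r^3\rceil$. Let $\mathcal A$ consist of the staircase paths from $(0,0)$ to $(1,1)$ with $p$ horizontal steps of size $1/p$ and $2p$ vertical steps of size $1/(2p)$. Then $|\mathcal A|\le2^{3p}$. Rounding down shows that every member of $\mathcal F$ lies within $\sqrt{3/(2p)}=o(1/r)$ of $\mathcal A$.

Cut each path into $B$ pieces of $3p/B$ steps. A piece of width $x$ and height $y$ has $x+2y=3/B$, so $xy^2\le B^{-3}$ by the AM–GM inequality. Rescale piece $j$ to a function $F_j\in\mathcal F$, setting $F_j=0$ if $xy=0$. Given the widths, approximations $\hat F_j$ reassemble into an approximation with squared error at most $B^{-3}\sum_j\|F_j-\hat F_j\|_2^2$.

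**Upper limit.** Let $F$ be uniform on any nonempty subset of $\mathcal A$, and let $E_0$ list its widths. Successively, let $E_j=(\hat F_j,d_j)$ be the description (9) for the conditional law of $F_j$ given $E_0,\dots,E_{j-1}$. Put $\ell_j=-\log\mathbb P(E_j\mid E_0,\dots,E_{j-1})$.

The adapted variables $\ell_j/r$ and $r^2d_j$ have conditional means at most $1+O(\eta)$ and $\kappa+O(\eta)$. Their conditional variances are $O(\eta^{-4})$. For $\ell_j$, this uses the bound $\mathbb P(\ell>\log m+z)\le e^{-z}$ for a variable with $m$ values. Apply Chebyshev's inequality to the centered martingales. For small $\eta$, with probability at least $1/2$,
$$\sum_j\ell_j\le\{1+O(\eta)\}Br,\qquad B^{-3}\sum_jd_j\le\frac{\kappa+O(\eta)}{(Br)^2}.$$

At most $(p+1)^Be^{\{1+O(\eta)\}Br}$ lists $(E_0,\dots,E_B)$ satisfy the first inequality. So that many balls of radius $\{\sqrt\kappa+O(\eta)\}/(Br)$ cover at least half of the subset. Repeating the argument on the uncovered paths covers $\mathcal A$ in at most $3p+1$ rounds.

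Letting $r\to\infty$ gives $\limsup\varepsilon\log N(\varepsilon)\le\sqrt\kappa+O(\eta)$. Now let $\eta\downarrow0$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** Let $\nu$ give mass $\omega_t/\Omega$ to visit $t$. The vector $(q_1,\dots,q_J)$ is nondecreasing with entries in $[0,1]$. Suppose $K$ balls of radius $\varepsilon$ in $L_2(\nu)$ cover all such vectors, and let $w_a(X)$ name the nearest center. Since $S_t\le1$, Lemma 1 gives $\Delta_K\le4\Omega\varepsilon^2$.

If $K^{1/J}<2e$, use (R1) to take $\varepsilon=\min\{1,k_2/\log K\}$. Since $K^{-2/J}>(2e)^{-2}$, we have $\varepsilon^2=O(\rho(K,J))$.

If $K^{1/J}\ge2e$, put $m=\lfloor JK^{1/J}/(2e)\rfloor\ge J$. Round each coordinate to the midpoint of one of $m$ equal intervals. The number of resulting vectors is at most
$$\binom{J+m-1}J\le\Big(\frac{2em}J\Big)^J\le K.$$
The error is at most $1/(2m)\le2e/(JK^{1/J})$. This proves (a).

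**Lower bound.** In (4), take $B=\min\{J,\lceil\log2K\rceil\}$ and $\tau_{B+1}=T$, with at least $\lfloor J/B\rfloor$ visits in each period. Then $\gamma=1$, and (A1) allows $\omega_*=\Omega/(2B)$. For either value of $B$, we have $(2K)^{-2/B}\ge e^{-2}K^{-2/J}$. Lemma 3 gives
$$4\Lambda\ge c_1\Omega\,\rho(K,J),\qquad c_1=\frac1{144\pi e^3}.$$
Lemma 2 proves (b). Taking $\eta=n^{-1/3}$ there proves (c), since $28b^3+4\pi^2\le68b^3$. ∎

**Comparison with full covariates.** Under simple 1:1 randomization, consider $2n^{-1}\sum_i\sigma_iD_i$, with $D$ computed from the law (4). By (5), it is unbiased under every $P'$. Its variance times $n$ is at most $V^*(P)+4b^2d(P',P)$. This justifies the third comment in Section 2.1.

### A.3 Proof of Theorem 2

Lemma 4 gives the claims about $\kappa$. Write $R=\log K$.

**Upper bound.** Fix an arm. Put $s=S_T(X)$ and $u_t=\sqrt{q_t(X)}\in[\sqrt s,1]$, so that $S_t=s/u_t^2$. For an approximation $\hat u_t=u_t+x_t$,
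$$S_t(q_t-\hat u_t^2)^2=s\,x_t^2\Big(2+\frac{x_t}{u_t}\Big)^2\le4(1+R^{-1/2})\,s\,x_t^2+(1+R^{1/2})\,x_t^4.\tag{10}$$

Identify vectors with step functions on $[0,1]$ whose $t$-th step has length $\omega_t/\Omega$. The stratum label has three parts.

1. With $m=\lceil R\rceil$, it gives $\alpha\in\{0,1/m,\dots,1-1/m\}$ such that $\alpha\le\sqrt s\le\alpha+1/m$.
2. It gives a bracket containing $u$, of $L_4(\nu)$ width $R^{-3/4}$.
3. It gives the center $\hat F$ nearest to $F=(u-\alpha)/(1-\alpha)\in\mathcal F$ in a minimal cover of radius $\varepsilon$.

By (R1), there are at most $m\,e^{k_4R^{3/4}}N(\varepsilon)$ labels. By Lemma 4, this is at most $K$ for some $\varepsilon=\{\sqrt\kappa+o(1)\}/R$ that depends only on $K$.

Obtain $\hat u$ by averaging $\alpha+(1-\alpha)\hat F$ over each step and then clipping to the bracket. Neither operation increases the $L_2$ error. Therefore
$$s\|x\|_{L_2(\nu)}^2\le(\alpha+1/m)^2(1-\alpha)^2\varepsilon^2\le\Big(\frac14+\frac1m\Big)^2\varepsilon^2,\qquad\|x\|_{L_4(\nu)}^4\le R^{-3}.$$
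Taking $g_t=\hat u_t^2$ in (3) and using (10) gives $\mathcal E_a\le\{\kappa+o(1)\}\Omega/(4R^2)$. The error term is uniform in $P$, $T$ and the censoring law. Lemma 1 completes the upper bound.

**Lower bound: construction.** Fix $F$ and $r$ with $r^2\Gamma_F(r)$ close to $\kappa$. On each of $m$ equal intervals, replace $F$ by its essential supremum there, and set the last value to one. This changes $F$ by at most $m^{-1/2}$ in $L_2$, so it reduces $\sqrt{\Gamma_F(r)}$ by at most $m^{-1/2}$. We may thus assume that $F$ has $m$ equal steps, with values $F(1)\le\dots\le F(m)=1$. Keep $F$, $r$ and $m$ fixed as $K\to\infty$.

Put $B=\lceil(R+\sqrt R)/r\rceil$. Split $\{1,\dots,J\}$ into $Bm$ consecutive groups, cutting the cumulative dropout weight at multiples of $\Omega/(Bm)$. By (A2), each group has weight at least
$$\frac\Omega{Bm}-\max_t\omega_t=\{1-o(1)\}\frac\Omega{Bm}.$$
Index the groups in order by $(j,l)$, with block $j\le B$ and position $l\le m$.

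Let $X=(F_1,\dots,F_B)$ consist of independent copies of $F$. In both arms set $S_t=(1+f_t)^{-2}$, where $f_t=\{j-1+F_j(l)\}/B$ on group $(j,l)$ and $f_T=1$. The event time takes at most $L=Bm+1$ values, so $\log(2KL)\le Br$ for large $K$.

**Lower bound: evaluation.** Take any $Z$ with $I(X;Z)\le Br$, and put $R_j=I(F_j;Z,F_{>j})$, where $F_{>j}=(F_{j+1},\dots,F_B)$. By independence and the chain rule, $\sum_jR_j\le Br$.

Let $t_j$ be the last visit in block $j$. Since $F_j(m)=1$, the value $S_{t_j}=(1+j/B)^{-2}$ is deterministic. For $y>t_j$, the probability $P(y\mid X)$ depends only on $F_{>j}$. For $t$ in group $(j,l)$, it follows that
$$\mathbb E\sum_{y>t_j}P(y\mid X)\{q_t-g_t(Z,y)\}^2\ge S_{t_j}\,\mathbb E\,\mathbb V[q_t\mid Z,F_{>j}]\ge\frac{\mathbb E\,\mathbb V[F_j(l)\mid Z,F_{>j}]}{4(B+1)^2}.$$
The last step holds because $q_t=(1+f_t)^2/4$ has derivative at least $(B+j-1)/(2B^2)$ in $F_j(l)$.

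Sum over the visits with weights $\omega_t$. Convexity and monotonicity of $\Gamma_F$ show that four times the objective in (6) is at least
$$\{1-o(1)\}\frac{\Omega}{(B+1)^2}\cdot\frac1B\sum_j\Gamma_F(R_j)\ge\{1-o(1)\}\frac{\Omega\,r^2\Gamma_F(r)}{R^2}.$$
Apply Lemma 2, and then let $r^2\Gamma_F(r)$ approach $\kappa$. ∎

### A.4 Proof of Theorem 3

Fix an arm and put $u=\sqrt{S_T(X)}$. Use the $K$-valued label $\hat u=\lceil Ku\rceil/K$. With $\lambda=\lambda_{t,a}$, we have $q_t=u^{2\lambda}$ and $\sqrt{S_t}=u^{1-\lambda}$. Hence
$$0\le\sqrt{S_t}\,(\hat u^{2\lambda}-q_t)=\int_u^{\hat u}2\lambda\,u^{1-\lambda}z^{2\lambda-1}\,dz\le\int_u^{\hat u}2\lambda z^\lambda\,dz\le\frac2K.$$
So $\mathcal E_a\le4\Omega/K^2$, and Lemma 1 gives the result. ∎

### A.5 Proof of Corollary 4

**Part (a).** The upper bound in Appendix A.2 uses only that $q_t$ is nondecreasing and lies in $[0,1]$.

**Part (b).** The scaled RMST has $\chi(y)=(y-1)/T$. In (4), take $B=\lceil\log2K\rceil$ periods of $\lfloor J/(2B)\rfloor$ visits each. Then $\gamma\ge1/2$, and we may take $\omega_*=\Omega/(4B)$. Lemmas 2 and 3 give the lower bound, and part (a) gives the upper bound.

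**Part (c).** Use the law from Appendix A.2. Each estimand is a smooth function of the two marginal event-time laws near this law. Its derivative there is $\beta$ times that of the linear contrast $\theta$, with $\chi$ and $\beta$ as follows.

| Estimand | $\chi(y)$ | $\beta$ | $\gamma$ |
|---|---|---|---|
| Risk ratio (ratio of survival probabilities) | $\mathbb I[y>T]$ | $4$ | $1$ |
| Odds ratio | $\mathbb I[y>T]$ | $16/3$ | $1$ |
| Win ratio | $\mathbb P(Y<y)+\tfrac12\mathbb P(Y=y)$ | $2/\mathbb P(Y>Y')\ge4$ | $\ge1/8$ |

Here $Y'$ is an independent copy of $Y$. The efficiency bound is $\beta^2V^*(P)$.

Along the submodel of Lemma 2, the estimand has derivative $2\beta v+o(1)$ as $\eta\downarrow0$, and the bound on the Fisher information is unchanged. By (R2), the local minimax variance is at least $\beta^2\{V^*(P)+4\Lambda\}$. Lemma 3 bounds the excess below by $\beta^2\gamma^2c_1\Omega\rho(K,J)$, and $\beta\gamma\ge1/2$ in each row. ∎
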